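\documentclass[reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
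\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fiberX}{\mathcal{F}_X}
\newcommand{\OXG}{\mathcal{O}_{X,\mathbf{G}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\van}{\operatorname{van}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{An entropy formula for the unbalanced Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Boltzmann entropy of the Deep Linear Network (DLN) for arbitrary values of the quantities conserved by training. Menon and Yu computed this entropy for balanced networks, whose microstates form a group orbit, and left the general case open. We obtain an exact determinantal integral for every depth, width, imbalance and invertible end-to-end matrix, over the real numbers, complex numbers and quaternions. For scalar imbalance the entropy is again given by a ratio of Vandermonde determinants, but we prove that no algebraic formula exists in general. We also compare the entropy with its balanced value at every depth, and show that at depth two it is minimized exactly by the balanced networks. The main technical step is a parametrization of the microstates by the action of triangular matrices.
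\end{abstract}

\keywords{Deep linear network, Boltzmann entropy, moment map, Iwasawa decomposition}

\maketitle

\section{Overview}
The Deep Linear Network (DLN) represents a matrix $X$ as a product of $N$ factors and trains the factors by gradient flow. Arora, Cohen and Hazan~\cite{ACH} observed that training conserves a list $\bG$ of $N-1$ symmetric matrices, which measure the imbalance between adjacent layers. The factorizations of $X$ with imbalance $\bG$ form a set $\OXG$. Menon and Yu~\cite{MY} regard its points as microstates and define the Boltzmann entropy $S(X;\bG)$ to be the logarithm of its volume.

The main theorem of~\cite{MY} evaluates $S(X;\mathbf{0})$. Contreras, Nahas and Kotwal~\cite{CNK} have extended it to complex and quaternionic weights. Both proofs use the fact that $\cO_{X,\mathbf 0}$ is an orbit of a compact group of isometries. This fails for general $\bG$, and the evaluation of $S(X;\bG)$ is posed as a problem in~\cite[Remark 7]{MY}. The restriction is significant, since a network with independent Gaussian weights is almost surely unbalanced, and remains so under training.

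This paper removes the restriction. The idea is to use triangular matrices along with the compact group. Each orbit of the triangular group in the space of factorizations of $X$ meets $\OXG$ exactly once, and the failure of the two to be orthogonal is described by an explicit operator that depends only on the eigenvalue gaps of $\bG$. These facts yield a formula for $S(X;\bG)$ as an integral over the compact group (Theorem~\ref{thm:entropy}). We find the entropy in closed form for two families of $(X,\bG)$, the first of which contains the formulas of~\cite{MY,CNK}. We also prove that no algebraic expression can cover all $\bG$. Finally, we study how the entropy changes as the imbalance is turned on.

Section~\ref{sec:background} contains the background and Section~\ref{sec:results} the statements. The parametrization is constructed in Section~\ref{sec:param} and the entropy formula is derived from it in Section~\ref{sec:entropy}. Closed forms are the subject of Section~\ref{sec:closed}, and the comparison with balanced networks that of Section~\ref{sec:compare}. Related work and the questions that remain are discussed in Section~\ref{sec:discussion}.

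\section{Background}
\label{sec:background}
\subsection{Notation}
Fix a depth $N\geq2$ and a width $d\geq1$. Let $\F$ be $\R$, $\C$ or $\mathbb{H}$ and let $\beta=\dim_\R\F$. The setting of~\cite{MY} is $\beta=1$. The space $\Md$ of $d\times d$ matrices over $\F$ carries the inner product $\langle A,B\rangle=\re\Tr(A^*B)$, and its powers carry the sum of these inner products. Dimensions, adjoints and determinants of linear maps between such spaces are taken over $\R$.

Let $K=\{Q\in\Md:Q^*Q=I\}$, let $c_d$ be its volume as a submanifold of $\Md$, and let $d\bQ$ be the Haar measure of mass $c_d^{N-1}$ on $\cK=K^{N-1}$. We split $\fg=\Md^{N-1}$ into the tuples $\fp$ of Hermitian matrices and the tuples $\fk$ of skew-Hermitian matrices, and put $n_*=\dim\fk$.

Throughout, $X\in\Md$ is invertible, with singular values $\sigma_1\geq\dots\geq\sigma_d>0$. We write
\[
\Sigma=\diag(\sigma_1,\dots,\sigma_d),\qquad \Lambda=\Sigma^{1/N}=\diag(\lambda_1,\dots,\lambda_d),
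\]
and $\van(\diag(\alpha_1,\dots,\alpha_d))=\prod_{k<l}(\alpha_k-\alpha_l)$.

\subsection{The model}
A network is a point $\ww=(W_N,\dots,W_1)\in\Md^N$. Its end-to-end matrix and its moment are
\begin{equation}
\phi(\ww)=W_N\cdots W_1,\qquad \mu(\ww)_p=W_pW_p^*-W_{p+1}^*W_{p+1},\quad 1\leq p\leq N-1.
\end{equation}
For any smooth loss $E$, the gradient flow of $E\circ\phi$ conserves $\mu$~\cite{ACH}. Given $\bG\in\fp$, the fiber, the set of microstates and the entropy are
\begin{equation}
\fiberX=\phi^{-1}(X),\qquad \OXG=\fiberX\cap\mu^{-1}(\bG),\qquad S(X;\bG)=\log\vol_{n_*}(\OXG).
\end{equation}
The volume is induced by the Euclidean metric of $\Md^N$. We abbreviate $\cO_X=\cO_{X,\mathbf 0}$ and $S(X)=S(X;\mathbf 0)$.

The group $GL_d(\F)^{N-1}$ and its Lie algebra $\fg$ act on $\Md^N$ by
\begin{equation}
(\bM\cdot\ww)_p=M_pW_pM_{p-1}^{-1},\qquad (\rho(\ba)\ww)_p=a_pW_p-W_pa_{p-1},
\end{equation}
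with the conventions $M_0=M_N=I$ and $a_0=a_N=0$. The group action preserves each fiber.

\subsection{Previous results}
\begin{theorem}[Menon, Yu~\cite{MY} for $\beta=1$; Contreras, Nahas, Kotwal~\cite{CNK}]
\label{thm:MY}
If the singular values of $X$ are distinct, then
\begin{equation}
\label{eq:MY}
S(X)=(N-1)\log c_d+\frac\beta2\log\frac{\van(\Sigma^2)}{\van(\Lambda^2)}+\frac{\beta-1}{2}\sum_{k=1}^d\log\big(N\lambda_k^{2N-2}\big).
\end{equation}
\end{theorem}
Lindsey and Menon~\cite{LM} identify $\mu$ as a moment map and describe the metric of $\fiberX$. They also show that $\mu$ decays exactly as $e^{-2\tau}\mu(\ww_0)$ along the gradient flow of $\frac12\|\ww\|^2$ on $\fiberX$, which they call the regularizing flow. This flow carries the sets $\OXG$ into one another. We reprove the facts that we need from these three papers.

\section{Statement of results}
\label{sec:results}
\subsection{Overview}
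The main result is Theorem~\ref{thm:entropy}. To state it we first diagonalize the data. For $U_0,\dots,U_N\in K$, the isometry
\begin{equation}
\label{eq:big-action}
W_p\mapsto U_pW_pU_{p-1}^*,\qquad 1\leq p\leq N,
\end{equation}
replaces $X$ by $U_NXU_0^*$ and $G_p$ by $U_pG_pU_p^*$. Hence $S(X;\bG)$ depends only on $\Sigma$ and the eigenvalues of the $G_p$. Unless we say otherwise, we assume that
\begin{equation}
\label{eq:normal}
X=\Sigma,\qquad G_p=\diag(g_{p,1},\dots,g_{p,d}),\qquad g_{p,1}\geq\dots\geq g_{p,d}.
\end{equation}
Repeated singular values and eigenvalues are allowed.

\subsection{Triangular matrices and microstates}
Let $\cT$ be the group of $(N-1)$-tuples of lower triangular matrices with positive diagonal entries, and let $\bC=(\Lambda,\dots,\Lambda)\in\cO_X$. For $\bQ\in\cK$ and $\bT\in\cT$ define
\begin{equation}
\label{eq:potential}
F_\bQ(\bT)=\frac12\|\bT\bQ\cdot\bC\|^2-\sum_{p=1}^{N-1}\sum_{k=1}^dg_{p,k}\log (T_p)_{kk}.
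\end{equation}

\begin{theorem}
\label{thm:param}
The function $F_\bQ$ has exactly one critical point $\bT(\bQ)$, and this point is its minimizer. The set $\OXG$ is a compact analytic manifold and
\[
\mathfrak y:\cK\to\OXG,\qquad \mathfrak y(\bQ)=\bT(\bQ)\bQ\cdot\bC,
\]
is an analytic diffeomorphism. The entropy is real analytic on $GL_d(\F)\times\fp$.
\end{theorem}
The function $F_\bQ$ is a Kempf--Ness function~\cite{KN} shifted by a character of the triangular group. This device for reaching a nonzero value of a moment map is well known in operator and tensor scaling~\cite{Franks,BFGOWW}. We use it here to compute volumes.

\subsection{The entropy formula}
The formula involves three symmetric operators, $\cA_\ww$ on $\Md$ and $\cL_\ww$, $\cD_\bG$ on $\fp$. Set $A_p=W_N\cdots W_p$ and $B_p=W_p\cdots W_1$, with $A_{N+1}=B_0=I$, and set $Y_p=W_pW_p^*+W_{p+1}^*W_{p+1}$. Then
\begin{align}
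\cA_\ww Z&=\sum_{p=1}^NA_{p+1}A_{p+1}^*\,Z\,B_{p-1}^*B_{p-1},\\
\label{eq:L}
(\cL_\ww\bs)_p&=\tfrac12(s_pY_p+Y_ps_p)-W_ps_{p-1}W_p^*-W_{p+1}^*s_{p+1}W_{p+1},\\
\big((\cD_\bG\bs)_p\big)_{kl}&=\tfrac12|g_{p,k}-g_{p,l}|\,(s_p)_{kl}.
\end{align}
The first operator is $d\phi\,d\phi^*$. It governs training through the equation $\dot X=-\cA_\ww\,dE(X)$. The second is a block Jacobi matrix in the depth index. We drop the subscripts when they are clear.

\begin{theorem}
\label{thm:entropy}
For every invertible $X$ and every $\bG$, written in the form~\eqref{eq:normal},
\begin{equation}
\label{eq:entropy}
S(X;\bG)=\log\int_{\cK}\frac{\sqrt{\det\cA_\ww\,\det\cL_\ww}}{\det(\cL_\ww+\cD_\bG)}\;\prod_{p=1}^{N-1}\prod_{k<l}\left(\frac{(T_p)_{kk}}{(T_p)_{ll}}\right)^{\beta}d\bQ,
\end{equation}
where $\bT=\bT(\bQ)$ and $\ww=\mathfrak y(\bQ)$.
\end{theorem}

\begin{remark}
No derivative of $\bT(\bQ)$ appears in~\eqref{eq:entropy}. The integrand is evaluated by one minimization without spurious critical points, followed by three determinants. When $\bG=\mathbf 0$, every $T_p$ is the identity, $\cD_\bG$ vanishes, and the integrand is constant.
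\end{remark}

\subsection{Closed forms}
For each $k$, let $u_{1,k},\dots,u_{N,k}$ be the unique positive numbers such that
\begin{equation}
\label{eq:u}
u_{p,k}-u_{p+1,k}=g_{p,k}\quad(1\leq p\leq N-1),\qquad \prod_{p=1}^Nu_{p,k}=\sigma_k^2,
\end{equation}
and put
\begin{equation}
\label{eq:delta}
\delta_{kl}=\sum_{p=1}^N\;\prod_{q<p}u_{q,l}\prod_{q>p}u_{q,k}.
\end{equation}
We call a matrix \emph{scalar} if it is a real multiple of $I$.

\begin{theorem}
\label{thm:closed}
Assume either that \textup{(a)} every $G_p$ is scalar, or that \textup{(b)} $\Sigma$ is scalar and at most one $G_p$ is not. Then
\begin{equation}
\label{eq:closed}
S(X;\bG)=(N-1)\log c_d+\frac\beta2\sum_{k<l}\log\frac{\delta_{kl}+\delta_{lk}}2+\frac{\beta-1}2\sum_k\log\delta_{kk}.
\end{equation}
In case \textup{(a)}, write $G_p=g_pI$ and $f(\theta)=\prod_{p=1}^N\big(\theta-\sum_{q<p}g_q\big)$. Let $\theta_k$ be the largest real solution of $f(\theta)=\sigma_k^2$ and let $\Theta=\diag(\theta_1,\dots,\theta_d)$. Then
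\begin{equation}
\label{eq:van}
S(X;\bG)=(N-1)\log c_d+\frac\beta2\log\frac{\van(\Sigma^2)}{\van(\Theta)}+\frac{\beta-1}2\sum_k\log f'(\theta_k),
\end{equation}
where $(\sigma_k^2-\sigma_l^2)/(\theta_k-\theta_l)$ is read as $f'(\theta_k)$ if $\sigma_k=\sigma_l$.
\end{theorem}
Theorem~\ref{thm:MY} is the case $f(\theta)=\theta^N$. In Theorem~\ref{thm:closed}, $e^S$ is built from the data by arithmetic operations and real roots of polynomials, so it is a semialgebraic function. No formula of this kind can replace the integral~\eqref{eq:entropy}.

\begin{theorem}
\label{thm:transcendental}
For $\F=\R$ and $N=d=2$, the function $(X,\bG)\mapsto e^{S(X;\bG)}$ is not semialgebraic.
\end{theorem}

\subsection{Comparison with balanced networks}
Write $|\bG|=\sum_p\|G_p\|_\op$. We exclude the trivial case $\beta=d=1$, so that $n_*>0$.

\begin{theorem}
\label{thm:compare}
\begin{enumerate}
\item[(a)] For all $N$, $X$ and $\bG$,
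\[
|S(X;\bG)-S(X)|\leq (N+1)\,n_*\log\left(1+\frac{N|\bG|}{\lambda_d^2}\right).
\]
\item[(b)] Let $\bar G_p=d^{-1}(\Tr G_p)I$. Then $S(X;\bG)=S(X;\bar\bG)+O(\|\bG-\bar\bG\|^2)$, locally uniformly in $(X,\bG)$, and $S(X;\bar\bG)>S(X)$ unless $\bar\bG=\mathbf 0$. In particular, $\mathbf 0$ is a critical point of $S(X;\cdot)$ at every depth.
\item[(c)] If $N=2$ and $\bG\neq\mathbf 0$, then $t\mapsto S(X;t\bG)$ is strictly increasing on $[0,\infty)$. In particular, $S(X;\bG)>S(X)$.
\end{enumerate}
\end{theorem}

For complex weights, the volume of $\OXG$ is the harmonic mean of the volumes of the group orbits through its points. This gives a lower bound that is uniform in $\bG$.

\begin{theorem}
\label{thm:complex}
Let $\F=\C$. For all $N$, $X$ and $\bG$,
\begin{equation}
\label{eq:harmonic}
\int_{\OXG}\frac{d\vol(\ww)}{\vol(\cK\cdot\ww)}=1,
\end{equation}
and
\begin{equation}
\label{eq:complex-lower}
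S(X;\bG)\geq S(X)-2(N-1)\sum_{k<l}\log\frac{2\lambda_k}{\lambda_k+\lambda_l}.
\end{equation}
In particular, $S(X;\bG)\geq S(X)$ at every depth when $\Sigma$ is scalar.
\end{theorem}

\subsection{Organization of proofs}
Theorems~\ref{thm:param} and~\ref{thm:entropy} both rest on the identity in Lemma~\ref{le:key}, which gives the Hessian of $F_\bQ$ as well as the Jacobian of $\mathfrak y$. Theorem~\ref{thm:closed} uses the parametrization to show that $\OXG$ is homogeneous, and then evaluates determinants of Jacobi matrices. Theorem~\ref{thm:transcendental} follows from a limit $X\to0$. Theorem~\ref{thm:compare} uses the first variation of volume and Theorem~\ref{thm:complex} uses symplectic geometry.

\section{Group actions and parametrization of $\OXG$}
\label{sec:param}
\subsection{The metric on the fiber}
All layers of a point of $\fiberX$ are invertible. The map $\bM\mapsto\ww=\bM\cdot\bC$ is an analytic diffeomorphism from $GL_d(\F)^{N-1}$ to $\fiberX$, as noted in~\cite{LM}. Its inverse is given by
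\begin{equation}
\label{eq:inverse}
M_p=B_p\Lambda^{-p},\qquad M_p^{-1}=\Lambda^{p-N}A_{p+1}.
\end{equation}
Thus $\ba\mapsto\rho(\ba)\ww$ is an isomorphism from $\fg$ to $T_\ww\fiberX$, and
\[
h(\ba,\bb)=\langle\rho(\ba)\ww,\rho(\bb)\ww\rangle
\]
is an inner product on $\fg$. We write $\det h$ for its determinant in a basis that is orthonormal for $\langle\cdot,\cdot\rangle$.

\begin{lemma}
\label{le:moment}
For $\ww\in\fiberX$, $\ba\in\fg$, $\bs,\bs'\in\fp$ and $\bo\in\fk$,
\begin{gather}
\label{eq:dmu}
\langle d\mu(\rho(\ba)\ww),\bs\rangle=2h(\ba,\bs),\\
\label{eq:blocks}
h(\bs',\bs)=\langle\bs',\cL\bs\rangle,\qquad h(\bs,\bo)=\tfrac12\langle\mu(\ww),[\bs,\bo]\rangle.
\end{gather}
\end{lemma}
\begin{proof}
The cyclic property of $\re\Tr$ gives $\rho(\ba)^*=\rho(\ba^*)$ and
\begin{equation}
\label{eq:mu}
\langle\mu(\ww),\ba\rangle=\langle\rho(\ba)\ww,\ww\rangle.
\end{equation}
Put $\ba=\bs$ and differentiate in $\ww$ to obtain~\eqref{eq:dmu}. The first identity in~\eqref{eq:blocks} follows by collecting the terms containing $s'_p$ in the definition of $h$. For the second, put $\ba=[\bs,\bo]$ in~\eqref{eq:mu}. Then $\rho(\ba)=[\rho(\bs),\rho(\bo)]$, where $\rho(\bs)$ is symmetric and $\rho(\bo)$ is skew.
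\end{proof}
It follows that $\cL$ is positive definite and that $\mu:\fiberX\to\fp$ is a submersion. Hence $\OXG$ is an analytic manifold of dimension $n_*$, with
\begin{equation}
\label{eq:tangent}
T_\ww\OXG=\rho(\mathfrak e)\ww,\qquad \mathfrak e=\{\ba\in\fg:h(\ba,\bs)=0\text{ for all }\bs\in\fp\}.
\end{equation}

\subsection{The triangular directions}
The Lie algebra $\fb$ of $\cT$ consists of tuples of lower triangular matrices with real diagonal. Define $J:\fp\to\fk$ by $((J\bs)_p)_{lk}=\operatorname{sgn}(l-k)(s_p)_{lk}$. Then $\bs\mapsto\bs+J\bs$ is an isomorphism from $\fp$ to $\fb$.

\begin{lemma}
\label{le:key}
If $\ww\in\OXG$ and $\bs,\bs'\in\fp$, then
\[
h(\bs',\bs+J\bs)=\langle\bs',(\cL+\cD)\bs\rangle.
\]
The operator $\cL+\cD$ is positive definite.
\end{lemma}
\begin{proof}
Since $\mu(\ww)=\bG$ is diagonal, equation~\eqref{eq:blocks} gives
\[
h(\bs',J\bs)=\frac12\sum_{p,k,l}(g_{p,k}-g_{p,l})\operatorname{sgn}(l-k)\re\big((s'_p)_{kl}(s_p)_{lk}\big).
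\]
By the ordering in~\eqref{eq:normal}, the coefficient is $|g_{p,k}-g_{p,l}|$. Thus $h(\bs',J\bs)=\langle\bs',\cD\bs\rangle$. Finally, $\cL$ is positive definite and $\cD$ is positive semidefinite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}
Write $\ww=\bT\bQ\cdot\bC$. By~\eqref{eq:inverse}, the norms of $T_p$ and $T_p^{-1}$ are at most $c(1+\|\ww\|)^N$. Therefore
\begin{equation}
\label{eq:coercive}
F_\bQ(\bT)\geq\tfrac12\|\ww\|^2-c'\log(2+\|\ww\|),
\end{equation}
with constants $c,c'$ that are independent of $\bQ$ and locally uniform in $(X,\bG)$. These bounds show that $F_\bQ$ has compact sublevel sets.

Let $\bb=\bs+J\bs$. Along the curve $e^{t\bb}\bT$ the double sum in~\eqref{eq:potential} is an affine function of $t$ with slope $\langle\bG,\bs\rangle$. By~\eqref{eq:mu} and~\eqref{eq:dmu}, at $t=0$,
\[
\frac{d}{dt}F_\bQ(e^{t\bb}\bT)=\langle\mu(\ww)-\bG,\bs\rangle,\qquad
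\frac{d^2}{dt^2}F_\bQ(e^{t\bb}\bT)=2h(\bs,\bs+J\bs).
\]
So $\bT$ is critical if and only if $\ww\in\OXG$. By Lemma~\ref{le:key}, every critical point is a nondegenerate local minimum. Since the sublevel sets are compact, each trajectory of the negative gradient flow of $F_\bQ$, in any Riemannian metric, converges to one of these minima. Their basins are open, disjoint and cover the connected manifold $\cT$. Hence there is exactly one critical point.

By the Gram--Schmidt process, $(\bT,\bQ)\mapsto\bT\bQ\cdot\bC$ is an analytic diffeomorphism from $\cT\times\cK$ to $\fiberX$. We have shown that in these coordinates $\OXG$ is the graph of $\bT(\bQ)$. On this graph, the derivative of $\mu$ with respect to $\bT$ is the isomorphism $\bs+J\bs\mapsto2(\cL+\cD)\bs$. The implicit function theorem shows that $\bT(\bQ)$ is analytic, and so $\mathfrak y$ is an analytic diffeomorphism.

It remains to vary the data. Since $F_\bQ(\bT(\bQ))\leq\frac12\|\bC\|^2$, the estimate~\eqref{eq:coercive} bounds $\OXG$ locally uniformly in $(X,\bG)$. By~\eqref{eq:big-action} this holds also for data that are not diagonal. Thus
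\begin{equation}
\label{eq:proper}
(\phi,\mu):GL_d(\F)^N\to GL_d(\F)\times\fp\quad\text{is proper.}
\end{equation}
For $(X',\bG')$ near $(X,\bG)$, diagonal or not, put $\bC'=(X'\Lambda^{1-N},\Lambda,\dots,\Lambda)$. The implicit function theorem and the compactness of $\cK$ give a solution $\bT$ of $\mu(\bT\bQ\cdot\bC')=\bG'$ that is analytic in $(\bQ,X',\bG')$. By~\eqref{eq:proper} there are no other solutions when the data are close enough. Consequently the integral over $\cO_{X',\bG'}$ of any analytic function on $GL_d(\F)^N$ is analytic in $(X',\bG')$. This applies in particular to the volume. \qed

\section{Proof of the entropy formula}
\label{sec:entropy}
\subsection{Overview}
The derivative of $\mathfrak y$ contains the unknown derivative of $\bT(\bQ)$. We eliminate it by completing a basis of $T_\ww\OXG$ with the triangular directions and computing the volume of the resulting parallelepiped in two ways.

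\subsection{Proof of Theorem~\ref{thm:entropy}}
Fix $\bQ$ and let $\bT=\bT(\bQ)$ and $\ww=\mathfrak y(\bQ)$. For $\bo\in\fk$, the derivative of $\mathfrak y(e^{t\bo}\bQ)$ at $t=0$ is $\rho(\Psi\bo)\ww$, where
\begin{equation}
\label{eq:Psi}
\Psi\bo=\dot\bT\bT^{-1}+\bT\bo\bT^{-1}\in\mathfrak e.
\end{equation}
The Jacobian $j(\bQ)$ of $\mathfrak y$ is the square root of the determinant of the form $h(\Psi\cdot,\Psi\cdot)$ on $\fk$. Define
\[
\Phi:\fg\to\fg,\qquad \Phi(\bs+\bo)=\bs+J\bs+\Psi\bo,\qquad \bs\in\fp,\ \bo\in\fk.
\]
We need two determinants, which are computed in the next subsection.

\begin{lemma}
\label{le:Phi}
$\det\Phi=\prod_p\prod_{k<l}\big((T_p)_{kk}/(T_p)_{ll}\big)^\beta$.
\end{lemma}

\begin{lemma}
\label{le:dual}
$\det h=\det\cA_\ww$ at every $\ww\in\fiberX$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Take orthonormal bases of $\fp$ and $\fk$ and apply $\Phi$. The volume of the resulting parallelepiped in the metric $h$ is $\det\Phi\,\sqrt{\det h}$.

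On the other hand, $\fg=\fp\oplus\mathfrak e$ is an $h$-orthogonal decomposition. The image of the basis of $\fk$ spans $\mathfrak e$ and has volume $j(\bQ)$. By Lemma~\ref{le:key}, the $h$-orthogonal projection of $\bs+J\bs$ on $\fp$ is $\cL^{-1}(\cL+\cD)\bs$. The restriction of $h$ to $\fp$ has determinant $\det\cL$. Hence
\[
\det\Phi\,\sqrt{\det h}=j(\bQ)\,\frac{\det(\cL+\cD)}{\sqrt{\det\cL}}.
\]
By Lemmas~\ref{le:Phi} and~\ref{le:dual}, $j(\bQ)$ is the integrand in~\eqref{eq:entropy}. Since $\mathfrak y$ is a diffeomorphism, $\vol(\OXG)=\int_\cK j(\bQ)\,d\bQ$.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{le:Phi}]
The map $\Phi_0(\bs+\bo)=\bs+J\bs+\bo$ has determinant one. The map $\Phi\Phi_0^{-1}$ is the identity on $\fb$ and equals $\Psi$ on $\fk$. Since $\dot\bT\bT^{-1}\in\fb$, equation~\eqref{eq:Psi} shows that it acts on $\fg/\fb$ as conjugation by $\bT$. Factor $\bT$ into a diagonal and a unipotent part. The unipotent part acts with determinant one. The quotient $\fg/\fb$ has as coordinates the entries above the diagonal and the imaginary parts of the diagonal entries. The diagonal part of $\bT$ fixes the latter, and multiplies the entry $(a_p)_{kl}\in\F$ by $(T_p)_{kk}/(T_p)_{ll}$.
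\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dual}]
Let $R:V_1\oplus V_2\to V$ be a linear isomorphism of Euclidean spaces, and let $\pi:V\to V_2$ satisfy $\pi R(x,y)=y$. If $R_1$ is the restriction of $R$ to $V_1$, then
\begin{equation}
\label{eq:gram}
\det(R_1^*R_1)=\det(R^*R)\det(\pi\pi^*).
\end{equation}
Indeed, $R(V_1)=\ker\pi$, and the component of $R(0,y)$ orthogonal to this space is $\pi^*(\pi\pi^*)^{-1}y$. The Gram operator of the latter map is $(\pi\pi^*)^{-1}$.

We apply~\eqref{eq:gram} to $\pi=d\phi$ and
\[
R:\fg\oplus\Md\to\Md^N,\qquad R(\ba,Z)=\rho(\ba)\ww+(ZB_{N-1}^{-1},0,\dots,0).
\]
This map is block triangular. Its diagonal blocks are the right multiplications by $W_1,\dots,W_{N-1}$ and by $(W_{N-1}\cdots W_1)^{-1}$. So $\det R=1$ and $\det h=\det(d\phi\,d\phi^*)$.
\end{proof}

\section{Closed forms}
\label{sec:closed}
\subsection{Orbits through diagonal networks}
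Let $\ww^0$ be the network with diagonal layers $W^0_p=\diag(\sqrt{u_{p,1}},\dots,\sqrt{u_{p,d}})$. By~\eqref{eq:u} it lies in $\OXG$. The next lemma extends the computation in~\cite[\S5]{MY} to Jacobi matrices whose entries vary with depth. It does not use the ordering in~\eqref{eq:normal}.

\begin{lemma}
\label{le:jacobi}
If at most one $G_p$ is not scalar, then $\log\vol(\cK\cdot\ww^0)$ is the right side of~\eqref{eq:closed}.
\end{lemma}
\begin{proof}
The action of $\cK$ is free and isometric, so the volume is $c_d^{N-1}\sqrt{\det h|_\fk}$. At $\ww^0$,
\[
h(\ba,\ba)=\sum_{k,l}\sum_{p=1}^N\big|\sqrt{u_{p,l}}\,(a_p)_{kl}-\sqrt{u_{p,k}}\,(a_{p-1})_{kl}\big|^2.
\]
Thus $h$ is a direct sum of $\beta$ copies of a Jacobi matrix $h^{k,l}$ for each ordered pair $(k,l)$. Its diagonal entries are $u_{p,l}+u_{p+1,k}$, and its entry in position $(p,p+1)$ is $-\sqrt{u_{p+1,k}u_{p+1,l}}$. It is the Gram matrix of an $N\times(N-1)$ bidiagonal matrix, and the Cauchy--Binet formula gives $\det h^{k,l}=\delta_{kl}$.

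The restriction $h|_\fk$ consists of $\beta$ copies of $\frac12(h^{k,l}+h^{l,k})$ for each $k<l$, and $\beta-1$ copies of each $h^{k,k}$. The difference $h^{l,k}-h^{k,l}$ is diagonal with entries $g_{p,k}-g_{p,l}$, of which at most one is nonzero. The determinant is affine in a single entry, so $\det\frac12(h^{k,l}+h^{l,k})=\frac12(\delta_{kl}+\delta_{lk})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}
Any free smooth action of $\cK$ on $\OXG$ is transitive. Indeed, an orbit is compact and of full dimension, so it is a union of connected components. By Theorem~\ref{thm:param} it has as many components as $\OXG$.

In case (a), the usual action of $\cK$ preserves $\OXG$. Hence $\OXG=\cK\cdot\ww^0$ and Lemma~\ref{le:jacobi} gives~\eqref{eq:closed}. Here $u_{p,k}=\theta_k-\sum_{q<p}g_q$. The sum $(\theta_k-\theta_l)\delta_{kl}$ telescopes to $f(\theta_k)-f(\theta_l)$, and $\delta_{kl}=f'(\theta_k)$ when $\theta_k=\theta_l$. This gives~\eqref{eq:van}.

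In case (b), let $X=\sigma I$ and let $G_p$ be scalar for $p\neq m$. The isometries~\eqref{eq:big-action} with $U_m=I$ and $U_0=U_N$ preserve $\OXG$. They form a copy of $\cK$ that acts freely, and therefore transitively. After the cyclic relabeling
\[
\ww\mapsto(W_m,\dots,W_1,W_N,\dots,W_{m+1})
\]
this is the usual action of $\cK$. The components of the moment of the relabeled network are the $G_p$ with $p\ne m$, together with $W_NW_N^*-W_1^*W_1$. So Lemma~\ref{le:jacobi} applies to the relabeling of $\ww^0$. It gives~\eqref{eq:closed} with $\delta_{kl}$ replaced by the sum $\delta'_{kl}$ formed in the new order.

We finish by showing that $\delta'_{kl}=\delta_{lk}$. This is clear if $g_{m,k}=g_{m,l}$, since then $u_{p,k}=u_{p,l}$ for all $p$. Otherwise $u_{p,k}-u_{p,l}$ takes one value $e$ for $p\leq m$ and a different value $e'$ for $p>m$. Neither value is zero, because $\prod_pu_{p,k}=\prod_pu_{p,l}$. Put $r_p=u_{p,l}/u_{p,k}$ and $r=r_1\cdots r_m$. Since $r_1\cdots r_N=1$ and $1/u_{p,k}=(1-r_p)/(u_{p,k}-u_{p,l})$,
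\[
\delta_{kl}=\sigma^2\sum_{p=1}^N\frac{r_1\cdots r_{p-1}}{u_{p,k}}=\sigma^2(1-r)\left(\frac1e-\frac1{e'}\right).
\]
The first expression shows that $\delta'_{kl}=\delta_{kl}/r$. Exchanging $k$ and $l$ replaces $(r,e,e')$ by $(1/r,-e,-e')$, so the second shows that $\delta_{lk}=\delta_{kl}/r$. \qed

\subsection{Proof of Theorem~\ref{thm:transcendental}}
Take $G_1=\diag(a,-1)$ with $a>0$, and $X=\varepsilon X_0$ with $X_0=\diag(2,1)$ and $\varepsilon>0$. We first show that
\begin{equation}
\label{eq:ell}
\lim_{\varepsilon\to0}e^{S(X;\bG)}=\ell(a):=2\int_0^{2\pi}\sqrt{a+q(\alpha)^2}\,d\alpha,\qquad q(\alpha)=\frac2{1+3\cos^2\alpha}.
\end{equation}
Write the rows of $W_1$ as $rx^T$ and $\varepsilon\xi^T/\tilde r$, and the columns of $W_2$ as $\varepsilon\eta/r$ and $\tilde ry$, where $x,y$ are unit vectors and $r,\tilde r>0$. The equations of $\OXG$ become
\begin{gather}
\label{eq:small1}
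\eta x^T+y\xi^T=X_0,\qquad r^2\,x\cdot\xi=\tilde r^2\,y\cdot\eta,\\
\label{eq:small2}
r^2=a+\varepsilon^2|\eta|^2/r^2,\qquad \tilde r^2=1+\varepsilon^2|\xi|^2/\tilde r^2.
\end{gather}
Let $x^\perp=(\cos\alpha,\sin\alpha)^T$ be the rotation of $x$ by $\pi/2$. Applying the first equation to $x^\perp$ and $x$, we find that the solutions of~\eqref{eq:small1} are
\[
y=\pm\frac{X_0x^\perp}{|X_0x^\perp|},\quad \xi=\pm|X_0x^\perp|\,x^\perp+\zeta x,\quad \eta=X_0x-\zeta y,\quad \zeta=\frac{\tilde r^2\,y\cdot X_0x}{r^2+\tilde r^2},
\]
with the same sign in both places. In particular $\xi$ and $\eta$ are bounded independently of $r$ and $\tilde r$. Every solution of~\eqref{eq:small2} therefore satisfies $(r,\tilde r)=(\sqrt a,1)+O(\varepsilon^2)$. For small $\varepsilon$, the implicit function theorem gives exactly one solution for each $\alpha$ and each sign, and it is smooth in $(\alpha,\varepsilon)$. Thus $\OXG$ consists of two closed curves. As $\varepsilon\to0$ they converge in $C^1$ to curves whose only nonzero entries are $\sqrt a\,x$ and $y$. The angular speed of $y$ is $\det X_0/|X_0x^\perp|^2=q(\alpha)$. This proves~\eqref{eq:ell}.

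Suppose that $e^S$ is semialgebraic. By the Tarski--Seidenberg theorem the limit $\ell$ is semialgebraic on $(0,\infty)$, so $P(a,\ell(a))=0$ for some nonzero polynomial $P$. The integral defining $\ell$ is analytic for $a>-\frac14$, and the identity persists on this interval. Hence $\ell'$ is an algebraic function there and has a Puiseux expansion at $-\frac14$. But the minimum $\frac14$ of $q^2$ is attained at two nondegenerate critical points. Therefore
\[
\ell'(a)=\int_0^{2\pi}\frac{d\alpha}{\sqrt{a+q(\alpha)^2}}
\]
lies between two positive multiples of $|\log(a+\frac14)|$ as $a\downarrow-\frac14$. No Puiseux series has this growth. \qed

\section{Comparison with balanced networks}
\label{sec:compare}
\subsection{Overview}
Write $\cO_t=\cO_{X,t\bG}$. Let $V$ be a vector field on $\fiberX$, possibly depending on $t$, with $d\mu(V)=\bG$ on $\cO_t$. By~\eqref{eq:proper}, its flow carries the manifolds $\cO_t$ diffeomorphically onto one another. The first variation formula for volume gives
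\begin{equation}
\label{eq:variation}
\frac d{dt}S(X;t\bG)=\frac1{\vol(\cO_t)}\int_{\cO_t}\sum_{i=1}^{n_*}\langle\partial_{\bv_i}V,\bv_i\rangle\,d\vol,
\end{equation}
where $\{\bv_i\}$ is an orthonormal basis of $T_\ww\cO_t$. Parts (a) and (c) of Theorem~\ref{thm:compare} use different choices of $V$.

\subsection{A maximum principle}
We write $\preceq$ for the order on Hermitian matrices, applied to tuples componentwise.

\begin{lemma}
\label{le:max}
Let $t\geq 0$, $\ww\in\cO_t$ and $\bs=\cL^{-1}\mu(\ww)$. Let $m$ be the least eigenvalue among all the $W_p^*W_p$, and put $\vartheta=1-e^{-t|\bG|/m}$. Then
\[
-(N-p)\vartheta I\preceq s_p\preceq p\vartheta I,\qquad 0\leq p\leq N.
\]
\end{lemma}
\begin{proof}
First, $\cL^{-1}$ preserves the cone of positive semidefinite tuples, by a standard argument. Write $\cL=\mathcal Y-\mathcal N$, where $\mathcal Y$ is the first term in~\eqref{eq:L}. The cone is preserved by $\mathcal N$, and by $e^{-\tau\mathcal Y}$, which multiplies the $p$-th component on both sides by $e^{-\tau Y_p/2}$. By the Lie product formula it is preserved by $e^{-\tau\cL}$ for $\tau\geq0$, and so by $\cL^{-1}=\int_0^\infty e^{-\tau\cL}d\tau$.

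Given positive numbers $\eta_1,\dots,\eta_N$ with sum $N$, let $\varphi_p=\sum_{q\leq p}(1-\eta_q)I$. Then $\varphi_0=\varphi_N=0$ and
\[
(\cL\boldsymbol\varphi-\cL\bs)_p=\eta_{p+1}W_{p+1}^*W_{p+1}-\eta_pW_pW_p^*.
\]
The matrices $W_pW_p^*$ and $W_{p+1}^*W_{p+1}$ are at least $mI$ and differ by $tG_p$. So each is at most $r_p=e^{t\|G_p\|_\op/m}$ times the other. The choice $\eta_{p+1}=r_p\eta_p$ therefore gives $\bs\preceq\boldsymbol\varphi$, and the choice $\eta_{p+1}=\eta_p/r_p$ gives $\bs\succeq\boldsymbol\varphi$. In both cases the largest $\eta_q$ is at least one, so every $\eta_q$ is at least $1-\vartheta$. It follows that $\varphi_p\preceq p\vartheta I$ and $\varphi_p=\sum_{q>p}(\eta_q-1)I\succeq-(N-p)\vartheta I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}
\begin{proof}[Proof of \textup{(a)}]
Take $V=\frac12\rho(\cL^{-1}\bG)\ww$. Then $d\mu(V)=\bG$ by Lemma~\ref{le:moment}, and $V=\frac1{2t}\rho(\bs)\ww$ on $\cO_t$ for $t>0$. When we differentiate $V$, the term containing the derivative of $\cL^{-1}\bG$ lies in $\rho(\fp)\ww$, which is normal to $\cO_t$ by~\eqref{eq:tangent}. For a unit tangent vector $\bv$, Lemma~\ref{le:max} thus gives
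\begin{equation}
\label{eq:rate}
|\langle\partial_\bv V,\bv\rangle|=\frac1{2t}\Big|\sum_{p=1}^N\langle s_pv_p-v_ps_{p-1},v_p\rangle\Big|\leq\frac{(N+1)\vartheta}{2t}.
\end{equation}

To bound $\vartheta$, follow $m$ along a trajectory of $V$. It is locally Lipschitz, and $m(0)=\lambda_d^2$ because $\cO_X=\cK\cdot\bC$. At a point of differentiability, choose $p$ and unit vectors $x,y$ with $W_px=\sqrt m\,y$ and $W_p^*y=\sqrt m\,x$. Differentiating $|W_px|^2$ with $x$ fixed, we obtain
\[
t\dot m=m\,(y^*s_py-x^*s_{p-1}x)\geq-(N-1)\vartheta m\geq-(N-1)t|\bG|.
\]
So $m\geq\lambda_d^2-(N-1)t|\bG|$ on $\cO_t$. Put $z=N|\bG|/\lambda_d^2$. If $zt\leq1$, then $m\geq\lambda_d^2/N$ and $\vartheta\leq zt$. Hence $\vartheta\leq\min(1,zt)\leq2zt/(1+zt)$ for all $t$. Substitute this bound in~\eqref{eq:rate} and integrate~\eqref{eq:variation} over $0<t<1$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
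The function $S(X;\cdot)$ is analytic and invariant under conjugation of each $G_p$. At $\bar\bG$, each component of its gradient commutes with $K$ and is therefore scalar. So the gradient is orthogonal to $\bG-\bar\bG$, and Taylor's theorem gives the first assertion.

Let $f$ be the polynomial associated with $\bar\bG\neq\mathbf 0$ in Theorem~\ref{thm:closed}. Its roots $b_1,\dots,b_N$ are not all equal. For $\theta>\max_pb_p$, the inequality of arithmetic and geometric means gives
\[
(f^{1/N})'(\theta)=\prod_p(\theta-b_p)^{1/N}\cdot\frac1N\sum_p\frac1{\theta-b_p}>1.
\]
Since $f^{1/N}(\theta_k)=\lambda_k^2$, we have $f'(\theta_k)>N\lambda_k^{2N-2}$, and $0<\theta_k-\theta_l<\lambda_k^2-\lambda_l^2$ whenever $\sigma_k>\sigma_l$. Every factor in~\eqref{eq:van} thus exceeds its value at $\bG=\mathbf 0$. In particular, the gradient at $\mathbf 0$ vanishes in the scalar directions too.
\end{proof}

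\begin{proof}[Proof of \textup{(c)}]
We use the regularizing flow of~\cite{LM}, run backwards. The orthogonal projection of the position vector $\ww$ on $T_\ww\fiberX$ is
\[
\ww^{\parallel}=\ww-d\phi^*\Xi=\ww-(\Xi W_1^*,\,W_2^*\Xi),
\]
where $\Xi\in\Md$ is the unique solution of
\begin{equation}
\label{eq:Xi}
W_2W_2^*\,\Xi+\Xi\,W_1^*W_1=2W_2W_1.
\end{equation}
By~\eqref{eq:dmu} and~\eqref{eq:mu}, $d\mu(\ww^\parallel)=2\mu(\ww)$. So we may take $V=\ww^\parallel/(2t)$ for $t>0$. If $\bv=(v_2,v_1)$ is tangent to $\fiberX$, then it is orthogonal to $d\phi^*(\partial_\bv\Xi)$, and
\begin{equation}
\label{eq:hess}
2t\langle\partial_\bv V,\bv\rangle=\|v_1\|^2+\|v_2\|^2-2\langle\Xi,v_2v_1\rangle.
\end{equation}
Let $\nu=\|\Xi\|_\op$ and choose unit vectors with $\Xi x=\nu y$ and $\Xi^*y=\nu x$. Multiplying~\eqref{eq:Xi} by $y^*$ and $x$ gives
\[
\nu\big(|W_2^*y|^2+|W_1x|^2\big)=2\re(y^*W_2W_1x)\leq2|W_2^*y|\,|W_1x|.
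\]
Hence $\nu\leq1$. Since $|\langle\Xi,v_2v_1\rangle|\leq\nu\|v_1\|\|v_2\|$, the form~\eqref{eq:hess} is nonnegative, and so is the integrand in~\eqref{eq:variation}.

It remains to find a point where the integrand is positive. At the diagonal point $\ww^0$ of $\cO_t$, the matrix $\Xi$ is diagonal with entries $2\sqrt{u_{1,k}u_{2,k}}/(u_{1,k}+u_{2,k})$. Choose $k$ with $g_{1,k}\neq0$, so that $\Xi_{kk}<1$. If~\eqref{eq:hess} vanishes at $\bv=(-W_2^0a,aW_1^0)$, then the $k$-th row of $v_2$ and the $k$-th column of $v_1$ vanish. Hence the $k$-th row and column of $a$ vanish. This cannot hold for all $a\in\mathfrak e$, because $\fg=\fp\oplus\mathfrak e$ implies that the skew-Hermitian part of $a\in\mathfrak e$ is arbitrary. The derivative~\eqref{eq:variation} is therefore positive for every $t>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complex}}
When $\F=\C$ we have $\fk=i\fp$, and so
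\begin{equation}
\label{eq:orbit-vol}
\vol(\cK\cdot\ww)=c_d^{N-1}\sqrt{\det h|_\fk}=c_d^{N-1}\sqrt{\det\cL_\ww}.
\end{equation}

\begin{proof}[Proof of~\eqref{eq:harmonic}]
The argument is a simple case of that of Duistermaat and Heckman~\cite{DH}. Let $\mathcal I(\bG)$ be the left side of~\eqref{eq:harmonic}, for arbitrary $\bG\in\fp$. It is analytic by the last step in the proof of Theorem~\ref{thm:param}, and $\mathcal I(\mathbf 0)=1$. It suffices to show that $\mathcal I$ is constant near $\mathbf 0$.

By Lemma~\ref{le:moment}, $d\mu\,d\mu^*=4\cL$ on $\fiberX$. The coarea formula and~\eqref{eq:orbit-vol} show that $\mathcal I$ is a constant multiple of the density of the image under $\mu$ of the Riemannian measure of $\fiberX$. The fiber is a complex submanifold of $\Md^N$, so this measure is the Liouville measure of its K\"ahler form. By~\eqref{eq:dmu}, a constant multiple of $\mu$ is a moment map for $\cK$. Its zero set $\cO_X$ is a free orbit of half the dimension of $\fiberX$, and is therefore Lagrangian.

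We use the equivariant Lagrangian neighborhood theorem~\cite{Weinstein,GS}: if a compact group acts symplectically and preserves a compact Lagrangian submanifold $L$, then a neighborhood of $L$ is equivariantly symplectomorphic to a neighborhood of the zero section of $T^*L$. In the right trivialization $T^*\cK=\cK\times\fk^*$, the Liouville measure is the product of Haar and Lebesgue measures, and the moment map that vanishes on the zero section is the projection on $\fk^*$, up to sign. By~\eqref{eq:proper}, the neighborhood contains $\OXG$ for all small $\bG$. The density is thus constant near $\mathbf 0$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:complex-lower}]
By~\eqref{eq:harmonic}, it suffices to prove the same lower bound for $\log\vol(\cK\cdot\ww)$ at every $\ww\in\fiberX$. The maps~\eqref{eq:big-action} preserve this volume and $\Sigma$. Using successive polar decompositions, we may therefore drop the normalization $X=\Sigma$ and assume that each $W_p$ is positive definite.

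On skew-Hermitian matrices define $\Delta_p\omega=\frac12(\omega W_p+W_p\omega)$. The skew-Hermitian part of $\omega_pW_p-W_p\omega_{p-1}$ is $\Delta_p(\omega_p-\omega_{p-1})$, so
\[
h(\bo,\bo)\geq\sum_{p=1}^N\|\Delta_p(\omega_p-\omega_{p-1})\|^2.
\]
To find the determinant of the right side, apply~\eqref{eq:gram} to the map $(\omega_1,\dots,\omega_N)\mapsto(\Delta_p(\omega_p-\omega_{p-1}))_p$, with $\omega_N$ as the extra variable and $\pi\bv=\sum_p\Delta_p^{-1}v_p$. Together with the concavity of $\log\det$, this gives
\[
\det h|_\fk\geq\det\Big(\sum_p\Delta_p^{-2}\Big)\prod_p(\det\Delta_p)^2\geq N^{d^2}\prod_p(\det\Delta_p)^{2-2/N}.
\]
Let $x^p\in\R^d$ list the logarithms of the singular values of $W_p$ in decreasing order. Then $\log\det\Delta_p=\psi(x^p)$, where $\psi(x)=\sum_{k,l}\log\frac12(e^{x_k}+e^{x_l})$ is convex and symmetric. Horn's inequalities state that $\prod_{k\leq j}\sigma_k(AB)\leq\prod_{k\leq j}\sigma_k(A)\sigma_k(B)$, with equality for $j=d$ (see~\cite{Bhatia}). They show that $\frac1N\sum_px^p$ majorizes $(\log\lambda_k)_k$. Hence $\frac1N\sum_p\psi(x^p)\geq\psi((\log\lambda_k)_k)$, and
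\[
\det h|_\fk\geq\prod_{k,l}N\Big(\frac{\lambda_k+\lambda_l}2\Big)^{2N-2}.
\]
At the balanced point $\bC$, the determinant is $\prod_{k,l}\delta_{kl}$, with $\delta_{kl}\leq N\max(\lambda_k,\lambda_l)^{2N-2}$. Comparing the two products and using~\eqref{eq:orbit-vol} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\subsection{Imbalance and training}
The imbalance of a network is fixed by its initialization. Theorems~\ref{thm:param} and~\ref{thm:entropy} attach to each initialization an analytic entropy on the invertible matrices. The free energy of~\cite{MY}, which subtracts a multiple of the entropy from the loss, can therefore be computed on every invariant variety. In particular, the entropy has no singularity where singular values meet, whatever the imbalance.

Scalar imbalance has been studied for its dynamical properties. Domin\'e \emph{et al.}~\cite{Domine} solve two-layer training in this case, and Marcotte, Peyr\'e and Gribonval~\cite{MPG} obtain a closed equation for the end-to-end matrix at every depth. Equation~\eqref{eq:van} is the entropy that accompanies these dynamics. A different entropy, obtained by renormalizing an integral over the whole fiber, is studied by Portilheiro \emph{et al.}~\cite{PLSO}. It does not condition on $\bG$.

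\subsection{Entropy and balancedness}
Lindsey and Menon~\cite{LM} characterize balanced networks as the factorizations of least norm. At depth two, Theorem~\ref{thm:compare}(c) shows that they also form the level set of $\mu$ of least volume in the fiber, and that the entropy decreases strictly along the regularizing flow from any unbalanced network.

We have not proved that $S(X;\bG)\geq S(X)$ in general when $N\geq3$. Our results give this inequality for scalar $\bG$, and for complex networks with scalar $\Sigma$. For all complex networks they give it up to an error of at most $(N-1)d(d-1)\log2$. The general case remains open. We have also not treated singular $X$, for which the fiber is no longer a single orbit of $GL_d(\F)^{N-1}$.

\end{document}
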